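# Stability and instability of best trimmings beyond log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\alpha$-trimming of a probability $P$ on $\mathbb R^k$ is a probability bounded by $P/(1-\alpha)$. We study how the trimming closest to a target $Q$ in $L_2$-Wasserstein distance depends on $Q$. For log-concave $P$ this dependence is known to be nonexpansive. If $P$ has a bounded density and all measures live in a fixed ball, we show that it is $1/2$-Hölder for $\mathcal W_1$.

Our main result concerns positive $C^\infty$ densities on convex polytopes. Over this class the Lipschitz property for $\mathcal W_2$ fails in every dimension $k\ge2$. The exponent $1/2$ is optimal for $\mathcal W_1$ perturbations in each dimension $k\ge2$. For $\mathcal W_p$ perturbations, $1\le p\le\infty$, it is the largest exponent valid in all dimensions. The same construction shows that two $\mathcal W_2$ estimates known under log-concavity fail for this class: the Lipschitz estimate for Brenier potentials when $k\ge2$, and the $1/3$-Hölder estimate for Brenier maps when $k\ge3$.

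*MSC:* Primary 49Q22; secondary 60B10; 62G35

*Keywords:* Incomplete mass transportation; Trimming; Wasserstein projection; Quantitative stability; Brenier map; Electrical network

## 1. Introduction

In an incomplete transportation problem only a prescribed fraction of the mass is moved, and selecting that mass is part of the problem. Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán [2] proposed this selection as a way of separating the common part of two distributions from their contamination. We use their formulation.

**Definition 1.1.** *For $0\le\alpha<1$, $\mathcal R_\alpha(P)$ is the set of probabilities $P^*\le P/(1-\alpha)$, called $\alpha$-trimmings of $P$. The one-sided problem is to minimize $\mathcal W_2(P^*,Q)$ over $\mathcal R_\alpha(P)$. Its solution, when unique, is the best trimming $P_\alpha[Q]$. In the two-sided problem both probabilities are trimmed.*

Uniqueness and continuity of best trimmings are proved in [2] under absolute continuity, and they justify computing with approximations of the data. They do not say how accurate the approximations must be. This leads to the question of which exponents $\theta$ allow a bound
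$$\mathcal W_1\big(P_\alpha[Q],P_\alpha[Q']\big)\le C\,\mathcal W_p(Q,Q')^\theta \tag{1}$$
for all $Q,Q'$ supported in a fixed ball. Since $\mathcal W_p$ increases with $p$, a failure of (1) rules out the same bound with any other Wasserstein distance on the left.

If $P$ is log-concave, $\mathcal R_\alpha(P)$ is convex along generalized geodesics. By the recent theorem in [5], the map $Q\mapsto P_\alpha[Q]$ is then nonexpansive for $\mathcal W_2$. Contaminated distributions, however, are mixtures and often have several modes. One might expect a smooth density that is bounded away from zero on a convex body to lose only a constant factor. Such a density satisfies, for instance, Poincaré and logarithmic Sobolev inequalities.

We show that it is the exponent that deteriorates. Set
$$\theta_k(p)=\frac{m}{2m-1+1/p},\qquad m=\begin{cases}k-1,&k=2,3,\\ k-2,&k\ge4.\end{cases}\tag{2}$$
For every $\theta>\theta_k(p)$ we construct a positive $C^\infty$ density on a convex polytope for which (1) fails. On the other hand, (1) holds with $\theta=1/2$ for every bounded density with bounded support. The two results match for $p=1$, since $\theta_k(1)=1/2$. They also match for every $p$ in the limit $k\to\infty$. For $p=2$ the values in dimensions two and three are $2/3$ and $4/7$. We do not determine the exact exponent for fixed $k$ and $p>1$.

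Section 2 proves the square-root bound for the one-sided problem, and for the two-sided problem with positive cost. Section 3 contains the main result, Theorem 3.1, and its counterpart for complete transportation, Theorem 3.2.

Incomplete transportation was also developed by Caffarelli and McCann [3] and Figalli [9]. The one-sided problem is the projection under a density constraint studied in [7]. For a constant constraint, a $1/2$-Hölder estimate is due to Roudneff-Chupin (see [1, 7]), and nonexpansiveness remained open until [5].

For complete transportation, Delalande and Mérigot [6] bounded the $L_2$ distance between potentials by $C\mathcal W_1^{1/2}$, for densities bounded above and below on a convex body. Bounds with exponent $1/4$ for maps and related coercivity estimates appear in [4, 10, 16], with sharpness in [16] over classes of sources defined by integrability conditions. Better exponents are known under convexity. Maps are $1/3$-Hölder for $\mathcal W_2$ when the source is uniform on a convex body [13] or log-concave [17]. Potentials are Lipschitz for strongly log-concave sources [14]; see also [12]. Theorem 3.2 shows that smoothness cannot replace convexity in these results. To our knowledge, the optimality of $1/2$ and $1/4$ as dimension-free exponents for smooth positive densities is new.

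Our proof treats a decomposition into transportation cells as an electrical network. The infinitesimal form of this correspondence is standard [11], and inequality (13) below is the method of extremal length [8].

We write $\pi_1,\pi_2$ for the marginals of $\pi$, and $w_+$ for the positive part of $w$. We use Kantorovich duality, with attainment, for continuous costs on compact spaces. We also use Brenier's theorem: an absolutely continuous, compactly supported $P$ is sent optimally to a compactly supported $Q$ by an a.e. unique gradient $\nabla\varphi_Q$ of a convex function. Both results are in [15], Chapter 1. If $P$ has a positive density on a convex body, the potential $\varphi_Q$ is unique there up to a constant.

## 2. Stability of best trimmed approximations

We treat all the trimming problems together. Fix $\alpha_1,\alpha_2\in[0,1)$ and put $a_i=1/(1-\alpha_i)$. A *plan* for $(P,Q)$ is a probability $\pi$ with $\pi_1\le a_1P$ and $\pi_2\le a_2Q$. Let $\mathcal C(P,Q)$ be the minimum of $\frac12\int|x-y|^2\,d\pi$ over all plans.

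**Theorem 2.1.** *Let $P,Q,P',Q'$ be probabilities on a closed ball $B\subset\mathbb R^k$, where $P$ has a bounded density. If $\alpha_1\alpha_2>0$, assume $\mathcal C(P,Q)>0$. Then optimal plans $\pi$ for $(P,Q)$ and $\pi'$ for $(P',Q')$ satisfy*
$$\mathcal W_1(\pi_1,\pi_1')+\mathcal W_1(\pi_2,\pi_2')\le C\big(\mathcal W_1(P,P')+\mathcal W_1(Q,Q')\big)^{1/2}.$$
*The constant depends on $B$, $\alpha_1$, $\alpha_2$, the density bound and, if $\alpha_1\alpha_2>0$, a lower bound for $\mathcal C(P,Q)$.*

In particular the best trimmings are unique. The next lemma, and its use in (5), belong to the circle of ideas in [4, 10, 16]. For convex $\varphi$ write
$$R_r\varphi(x)=\sup_{|z|\le r}\big\{\varphi(x+z)-\varphi(x)-\nabla\varphi(x)\cdot z\big\}.$$

**Lemma 2.2.** *For $0<r\le1$ we have $\int_BR_r\varphi\,dx\le Cr^2$, where $C$ depends on $B$ and on the Lipschitz constant of $\varphi$ within distance $4$ of $B$.*

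**Proof.** The expression in braces is convex and nonnegative in $z$. By Jensen's inequality its supremum is at most $2^k$ times its average over $|z|\le2r$. That average is $A\varphi(x)-\varphi(x)$, where $A$ averages over balls of radius $2r$. Take a smooth $\zeta\ge I_B$ supported within distance $1$ of $B$, and normalize $\varphi$ to vanish at the center of $B$. Then $\int\zeta(A\varphi-\varphi)=\int\varphi(A\zeta-\zeta)\le Cr^2$. □

**Proof of Theorem 2.1.** *Step 1. Duality.* As in [3], add a point $*$ to each space and transport $a_1P+(a_2-1)\delta_*$ to $a_2Q+(a_1-1)\delta_*$. Pairs with exactly one $*$ cost $0$, and $(*,*)$ costs $1$. An optimal coupling does not charge $(*,*)$, so this is our problem. Kantorovich duality gives $\lambda\in\mathbb R$ and a continuous $v\ge0$ on $B$ such that
$$\mathcal C(P,Q)=\lambda-a_1\!\int w_+\,dP-a_2\!\int v\,dQ,\qquad w(x)=\max_{y\in B}\{\lambda-\tfrac12|x-y|^2-v(y)\}.\tag{3}$$
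The functions $\varphi=w+\frac12|x|^2$ and $\tilde\varphi=w_++\frac12|x|^2$ are convex on $\mathbb R^k$, and $\nabla\varphi\in B$.

Put $G(x,y)=\frac12|x-y|^2+w(x)+v(y)-\lambda\ge0$. Optimality forces $G=0$ $\pi$-a.e. It also forces $\pi_1=a_1P$ on $\{w>0\}$, $\pi_1=0$ on $\{w<0\}$ and $\pi_2=a_2Q$ on $\{v>0\}$. Hence any plan $\tilde\pi$ for $(P,Q)$, with $\sigma_i=\tilde\pi_i-\pi_i$, has excess cost
$$\mathcal E=\int G\,d\tilde\pi+\int|w|\,d|\sigma_1|+\int v\,d|\sigma_2|.\tag{4}$$

*Step 2. Two pointwise bounds.* For a.e. $x$ and all $y\in B$,
$$r|y-\nabla\varphi(x)|\le G(x,y)+R_r\varphi(x),\qquad r|\nabla\varphi(x)-x|\le|w(x)|+R_r\tilde\varphi(x).\tag{5}$$
The first bound is the inequality $G(x+z,y)\ge0$, with $z$ of length $r$ in the direction of $y-\nabla\varphi(x)$.

For the second, note that $\nabla\varphi(x)-x=\nabla w(x)$, which vanishes a.e. on $\{w=0\}$. If $w(x)<0$, then $R_r\tilde\varphi(x)\ge w(x+z)+\frac12|z|^2\ge w(x)+\nabla w(x)\cdot z$. If $w(x)>0$, then $R_r\tilde\varphi(x)\ge-w(x)-\nabla w(x)\cdot z$. In both cases we optimize over $|z|\le r$.

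Integrate (5) with $r=\min(1,\sqrt{\mathcal E})$, or let $r\to0$ if $\mathcal E=0$. This gives
$$\int|y-\nabla\varphi(x)|\,d\tilde\pi+\int|\nabla\varphi(x)-x|\,d|\sigma_1|\le C\sqrt{\mathcal E}.\tag{6}$$
In particular $y=\nabla\varphi(x)$ $\pi$-a.e. Consequently, for Lipschitz $u$,
$$\Big|\int u\,d\sigma_1-\int u\,d\sigma_2\Big|\le C\operatorname{Lip}(u)\sqrt{\mathcal E}.\tag{7}$$

*Step 3. We have $\mathcal W_1(\tilde\pi_i,\pi_i)\le C\sqrt{\mathcal E}$.* If $\alpha_1\alpha_2=0$, one of the $\sigma_i$ vanishes and (7) suffices. Otherwise $\lambda\ge\mathcal C(P,Q)>0$ by (3).

Let $u$ be $1$-Lipschitz and vanish at the center of $B$. Put $\chi=\min(1,2|w|/\lambda)$. By (4), $|\int u\chi\,d\sigma_1|\le C\mathcal E$. Where $\chi<1$ we have $v\ge\lambda-w\ge\lambda/2$, so also $|\int u(1-\chi)\,d\sigma_2|\le C\mathcal E$. Applying (7) to $u(1-\chi)$ proves the claim for $\sigma_1$. Applying it to $u$ then proves the claim for $\sigma_2$.

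*Step 4. Conclusion.* Move the two coordinates of $\pi'$ by the Markov kernels of $\mathcal W_1$-optimal couplings from $P'$ to $P$ and from $Q'$ to $Q$. The result is a plan $\tilde\pi$ for $(P,Q)$, and the mean displacement is at most $d=a_1\mathcal W_1(P,P')+a_2\mathcal W_1(Q,Q')$. The same operation in the opposite direction gives $\mathcal C(P',Q')\le\mathcal C(P,Q)+Cd$. Thus $\mathcal E\le Cd$, and Step 3 completes the proof. □

**Remark 2.3.** With $\alpha_1=\alpha_2=0$ and $P'=P$, inequality (6) and Step 4 recover the known bound $\|\nabla\varphi_Q-\nabla\varphi_{Q'}\|_{L_2(P)}\le C\mathcal W_1(Q,Q')^{1/4}$.

## 3. Instability for smooth densities

Call $P$ *regular* if it is supported by a convex polytope $\Omega$ with nonempty interior, and its density is the restriction of a $C^\infty$ function that is strictly positive on $\Omega$.

**Theorem 3.1.** *Let $k\ge2$, $\alpha\in(0,1)$ and $\beta>0$. There are a regular $P$ on $\mathbb R^k$ and finitely supported probabilities $Q_n,Q_n'$ in a fixed ball, with $\mathcal W_\infty(Q_n,Q_n')\to0$, such that*
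$$\frac{\mathcal W_1(P_\alpha[Q_n],P_\alpha[Q_n'])}{\mathcal W_p(Q_n,Q_n')^{\theta_k(p)+\beta}}\to\infty\qquad\text{for every }p\in[1,\infty].$$
*The same statement holds for the trimmings of $P$ in the two-sided problem, with optimal costs bounded away from zero.*

**Theorem 3.2.** *Let $k\ge2$ and $\beta>0$. There are a regular $P$ on $\mathbb R^k$ and finitely supported probabilities $Q_n,Q_n'$ in a fixed ball such that, for every $p\in[1,\infty]$,*
$$\frac{\inf_{a\in\mathbb R}\|\varphi_{Q_n}-\varphi_{Q_n'}-a\|_{L_1(P)}}{\mathcal W_p(Q_n,Q_n')^{\theta_k(p)+\beta}}\to\infty,\qquad \frac{\|\nabla\varphi_{Q_n}-\nabla\varphi_{Q_n'}\|^2_{L_2(P)}}{\mathcal W_p(Q_n,Q_n')^{\theta_k(p)+\beta}}\to\infty.$$

For example, no $\mathcal W_2$ exponent above $2/7$ holds for the Brenier maps of all regular sources in $\mathbb R^3$.

The idea is as follows. The density has several peaks separated by a shallow positive background, and the target is self-similar. A small transfer of mass between two large atoms is forced to pass in series through very many small cells, moving from one peak to another inside each. Conversely, small displacements of the corresponding atoms add up to a much larger change in the potential.

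Let $m$ be as in (2). We assume $m\ge2$ until Section 3.4. Constants $c,C$ depend only on $k$. We choose a small $\kappa\le1/8$ depending only on $k$, then a large integer $K$, and then a small $\eta>0$. Constants $c_*,C_*$ may depend on these choices but never on $n$.

### 3.1. A long path in a grid

**Lemma 3.3.** *For arbitrarily large $K$ there are distinct nonzero points $i^0,\dots,i^S\in\{0,\dots,K\}^m$ with even coordinates, where $m$ divides $S$ and $cK^{m-1}\le S\le CK^{m-1}$, with the following properties.*

(a) *The point $i^0$ is on the first axis and $i^S$ is on the $m$th. Each step changes one coordinate, by at most $C$, in the cyclic order $m,m-1,\dots,1$.*

(b) *Two of the points lie on a line parallel to an axis only if they are consecutive.*

(c) *If $i^s$ and $i^{s'}$ differ by at most $d$ in all coordinates but one, then $|s-s'|\le CK^{m-2}(d+1)$.*

**Proof.** Let $M$ be a large multiple of $8m$. Define a self-avoiding nearest-neighbor path $(v_r)$ in $\mathbb Z^{m-1}$ as follows. It starts at $(M,0,\dots,0)$ and descends the first axis. It then sweeps the layers $\{u\}\times\{0,\dots,M/(2m)\}^{m-2}$, for $u=M/2-1,\dots,0$. Each layer is swept along a fixed Hamiltonian path from the axis, alternately forwards and backwards. The number of layers is even, so the path ends at $0$.

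Append a last coordinate to $v_r$ to get a point $x_r\in\mathbb Z_{\ge0}^m$ with coordinate sum $M$. Let $A=2(8m)^{m-1}$ and $K=A(M+1)$. Number the classes of $\mathbb Z^{m-1}$ modulo $8m$ from $0$ to $A/2-1$, giving the number $0$ to the zero class, and let $\operatorname{col}(v)$ be the number of the class of $v$. Put
$$y_r=Ax_r+2\operatorname{col}(v_r)(1,\dots,1).$$
Pass from $y_r=i^{mr}$ to $y_{r+1}$ by replacing the coordinates in the order $m,\dots,1$. Each replacement changes a residue modulo $A$. This gives (a) and the bounds on $S$.

The points obtained between $y_r$ and $y_{r+1}$ are within $2A$ of $Ax_r$ in each coordinate, so they are nonzero. Since all the $x_r$ have the same coordinate sum, the hypothesis of (c) gives $|v_r-v_{r'}|_\infty\le m(d+4)$ for the corresponding $r,r'$. The first coordinate of $v_r$ is monotone and takes each value at most $CK^{m-2}$ times. This proves (c).

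When $d=0$, the points $v_r,v_{r+1},v_{r'},v_{r'+1}$ are at mutual distance less than $8m$, so distinct ones have distinct colors. Therefore a coordinate common to $i^s$ and $i^{s'}$ was not replaced between times $s$ and $s'$. Two successive steps replace different coordinates, so (b) and distinctness follow. □

We work in the grid $\{0,\dots,K+1\}^m$ and call its axis-parallel lines *wires*. The points $i^s$ are *junctions*, and all other grid points are *plain*.

Let $H=\lceil1/\kappa\rceil$. A *site* is a junction $i^s$ such that $m$ divides $s$ and all coordinates lie in $[H+2,K-H-1]$. The path reaches a site in direction $1$ and leaves it in direction $m$. By (b), at most $2(K+1)^{m-2}$ junctions have a given value of a given coordinate. So for large $K$ the number $N$ of sites satisfies $cK^{m-1}\le N\le CK^{m-1}$.

We now label the wires. Let $\chi(i^s)$ be the number of sites among $i^0,\dots,i^s$, divided by $N$. Every wire through $i^s$ receives the label $\chi(i^s)$, except that the wire of direction $1$ through a site receives $\chi(i^s)-1/N$. This is consistent by (a) and (b). The first axis has label $0$ and the $m$th has label $1$.

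By (c), the labels of parallel wires form a $C/K$-Lipschitz function of their positions. In each direction we extend this function to all wires, with values in $[0,1]$ and the same Lipschitz constant.

### 3.2. The density and the cells

With $C_0$ large and $c_0$ small, both depending only on $k$, set
$$h=\frac\kappa K,\qquad R=Nh^{1-m},\qquad L=\frac{C_0R}K,\qquad b=\frac{c_0\kappa h}{KL}=\frac{c_0\kappa}{C_0}\,\frac{h^m}N.\tag{8}$$
Then $Nb/h^m\le1/4$, and $L\to\infty$ with $K$.

Write $x=(t,z)\in\mathbb R^{k-m}\times\mathbb R^m$. Fix, independently of $K$, a convex polytope $T\subset\mathbb R^{k-m}$ with nonempty interior and the following properties. It has vertices $t^1,\dots,t^m$ with first coordinates $1,\dots,m$. The vertices $t^1,t^m$ are on the first axis, and the rest of $T$ lies in the open ball with diameter $[t^1,t^m]$. For $k=3$ take $T=[1,2]$. For $k\ge4$ take a polygon with vertices on a shallow circular arc.

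Let $\lambda_j:T\to[0,1]$ be affine and vanish only at $t^j$. Put $w_j=\lambda_j+1/L$ and
$$\Omega=\{(t,z):\ t\in T,\ 0\le z_j\le w_j(t),\ j=1,\dots,m\}.$$
Choose smooth probability densities $f_j$ on $T$, supported so near $t^j$ that on the support of $f_j$
$$|t_1-j|\le1/8,\qquad w_j\le2/L,\qquad w_l\ge c\quad(l\ne j).$$
We call the region above this support *peak $j$*. Let $\mu$ be the measure on $\Omega$ with density $\eta+\sum_jf_j(t)$.

Divide $[0,1]$ by points $0=\xi_0<\dots<\xi_{K+2}=1$ into intervals of lengths
$$d_0=1-2\kappa,\qquad d_1=\dots=d_K=h,\qquad d_{K+1}=\kappa.$$
For a grid point $i$, let $B_i=\{\xi_{i_j}w_j\le z_j\le\xi_{i_j+1}w_j\text{ for all }j\}$. Define
$$g_i=\sum_{j=1}^m\sum_{r=1}^{i_j}\big(z_j-\xi_rw_j(t)\big),\qquad \omega_j=jt_1-\frac{j^2}2,\qquad Z_i(t,z)=\Big(t,\Big(\frac{z_j-\xi_{i_j}w_j(t)}h\Big)_{j\le m}\Big).$$

We construct finite families of affine functions. We call their members *atoms*, since their gradients will support the targets. Let $\mathcal G_0=\{0\}$. For $n\ge1$, the family $\mathcal G_n$ has one *group* for each grid point $i$, consisting of:

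- the functions $g_i+b\omega_j$, $1\le j\le m$, if $i$ is plain;
- the single function $g_i$, if $i$ is a junction but not a site;
- the functions $g_i+b\,g\circ Z_i$, $g\in\mathcal G_{n-1}$, if $i$ is a site.

We write $(i,j)$ for $g_i+b\omega_j$ in the first case and for $g_i$ in the second. Since $b/h$ is small, induction gives
$$|g(t,z)|\le CK(1+|z|),\qquad|\nabla_zg|\le CK\qquad(g\in\mathcal G_n,\ t\in T).\tag{9}$$
In particular all the gradients lie in a ball independent of $n$.

A *node* of depth $q\le n$ is a sequence of $q$ sites. Its *cluster* is the set of atoms obtained through those successive choices in the recursion. Nodes of depth $n$ are *leaves* and have one atom. Every other node has $N$ children.

The *own units* of a node are obtained by applying the successive maps $Z_i$, subtracting the common affine function, and dividing functions by $b^q$ and masses by $h^{mq}$. In these units its cluster is $\mathcal G_{n-q}$ and the density is unchanged.

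For weights $\psi=(\psi_g)$, the *cell* of $g$ is the subset of $\Omega$ where $g+\psi_g$ is maximal. Call $\psi$ *admissible* if its oscillation on the cluster of every node of depth $q<n$ is at most $b^{q+1}/4$.

**Lemma 3.4.** *Let $\psi$ be admissible and $\delta=\kappa/(4L)$. In the own units of any node, the union of the cells of its cluster contains $\{\delta\le z_j\le w_j-\delta\ \forall j\}$ and is contained in $\{-\delta\le z_j\le w_j+\delta\ \forall j\}$. If the node is not a leaf, then:*

(a) *the cells of group $i$ lie within $z$-distance $\delta h$ of $B_i$, where the two extreme intervals in each coordinate are extended outwards;*

(b) *$|\partial g/\partial z_l-i_l|\le1/4$ for $g$ in group $i$;*

(c) *for plain $i$, the cell of $(i,j)$ lies in $\{|t_1-j|\le3/4\}$, and so meets no peak other than peak $j$.*

**Proof.** The first assertion is clear at the root. Assume it for a node that is not a leaf. Let $D_i$ be the $\ell_1$ distance in $z$ to the extended box $B_i$. From the definition of $g_i$, we have $\max_{i'}g_{i'}-g_i\ge D_i$, and the left side vanishes on that box.

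Subtract a common constant from $\psi$. By (9), each $g+\psi_g$ in group $i$ then differs from $g_i$ by at most
$$CKb(1+D_i/h)\le\tfrac\delta4(h+D_i),\tag{10}$$
provided $c_0$ is small. Compare a maximal atom with an atom of a box containing the point. We get $(1-\delta/4)D_i\le\delta h/2$, which gives (a).

For a site $i$, a point of $B_i$ farther than $\delta h$ from its sides can therefore belong only to group $i$. Applying $Z_i$ gives the first assertion for that child. Part (b) follows from (9). Part (c) follows from $\omega_{j+1}-\omega_j=t_1-j-\frac12$ and admissibility. □

Lowering a single atom by $b^n/4$ is admissible and leaves it a cell of positive volume. Thus, at $\psi=0$, every atom exceeds all the others by at least $b^n/4$ somewhere in $\Omega$.

### 3.3. Propagation of a change of mass

Let $C_g$ be the cells for $\psi=0$. Write $g_{\rm in}=b\omega_1$ and $g_{\rm out}=b\omega_m$ for the first and last atoms in the root's group $0$. Put $\varepsilon_n=c_1h^{mn}$, where $c_1>0$ is independent of $n$ and is chosen after $\eta$.

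By duality there are weights $\psi$ whose cells $C_g'$ have the same masses as the $C_g$, except that $g_{\rm in}$ loses $\varepsilon_n$ and $g_{\rm out}$ gains $\varepsilon_n$. Set
$$J_g=\int_{C_g'}t_1\,d\mu-\int_{C_g}t_1\,d\mu.$$

**Proposition 3.5.** *For a suitable choice of the parameters, with $K$ arbitrarily large, and with $\vartheta=2^{-11}$,*
$$\sum_{g\text{ leaf}}|J_g|\ge\tfrac14\,\varepsilon_n(\vartheta N)^n\qquad\text{for all }n\ge1.$$

**Proof.** *Step 1. The transferred mass follows monotone paths.*

For $g\ne g'$ let $F(g,g')=\mu(C_g\cap C_{g'}')$, and call $(g,g')$ an *edge* if this is positive. On $C_g\cap C'_{g'}$ we have
$$0\le g-g'\le\psi_{g'}-\psi_g.\tag{11}$$
Hence $\psi$ increases strictly along edges, and $F$ is an acyclic flow of value $\varepsilon_n$ from $g_{\rm in}$ to $g_{\rm out}$. It is therefore a superposition of simple paths between these two atoms. Let $\Pi$ be the corresponding measure on paths, of total mass $\varepsilon_n$. The *loss* $\mu(C_g\setminus C'_g)$ is at most the weight of the paths through $g$.

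In Steps 2–5 we use the own units of a node $\nu$ that is not a leaf.

*Step 2. Losses control differences of weights.*

Call two atoms a *link of strength $s$* if the one with smaller weight loses at least $s\min(|\psi_g-\psi_{g'}|,c_*)$. Links arise as follows. Suppose a family of parallel lines crosses $C_g$ and $C_{g'}$ in contiguous segments of length at least $c_*$, and the slopes of the two atoms along these lines differ by at most $2$. Then on each line the atom with smaller weight loses a segment of length at least $\min(|\psi_g-\psi_{g'}|/2,c_*)$.

Lemma 3.4 at $\psi=0$ provides three kinds of links.

1. If neither $i$ nor $i+e_l$ is a site, then $(i,j)$ and $(i+e_l,j)$ are linked. Use lines of direction $z_l$ in peak $j$, passing through the middle halves of the other sides of $B_i$. The strength is at least $c_*$, and at least $ch^{m-1}$ when $l=j$.
2. If $i$ is a site, the atoms $(i-e_j,j)$ and $(i+e_j,j)$ are linked, respectively, to the child's atoms $(0,j)$ and $((K+1)e_j,j)$. If the child is a leaf, they are linked to its only atom. Use lines of direction $z_j$ in peak $j$, whose other coordinates, in the child's units, lie in the middle halves of the intervals $[0,\xi_1w_l]$. The strength is at least $ch^{m-1}$. We call these $2m$ links the *contacts* of the child. The two contacts on the path of Lemma 3.3 are its *gates*.
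3. For plain $i$, the atoms $(i,j)$ and $(i,j+1)$ are linked with strength at least $c_*$. Use lines of direction $t_1$ and the background density $\eta$.

Every loss is at most $c_1$ in own units. For small $c_1$ the truncation at $c_*$ is therefore inactive, so the difference of weights along a link is at most the larger loss divided by the strength.

The links connect all atoms in the non-site groups and attach each child to them. Let $O_q$ be the largest oscillation of $\psi$ on a cluster of depth $q$, in the original units. Then $O_n=0$ and
$$O_q\le C_*\varepsilon_n(b/h^m)^q+2O_{q+1}.$$
Hence $O_q\le2C_*\varepsilon_n(b/h^m)^q$. For small $c_1$ the weights $\psi$ are admissible, so Lemma 3.4 applies to both systems of cells.

Define the *backbone* $\Gamma_\nu$ recursively, starting from the single atom of a leaf. It consists of the backbones of the children and of the following atoms at non-sites:

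- $(i,1)$ for $i$ on the first axis;
- $(i,m)$ for $i$ on the $m$th axis;
- $(i,j)$ for $i$ on a step of direction $j$ of the path of Lemma 3.3.

These parts are joined by at most $CN$ links of strength at least $ch^{m-1}$.

Let $X$ be the weight of the paths that meet $\Gamma_\nu$. Every atom of $\Gamma_\nu$ loses at most $X$. Summing over the links of all generations gives
$$\operatorname{osc}_{\Gamma_\nu}\psi\le CXNh^{1-m}\sum_{r\ge0}(Nb/h^m)^r\le CRX.\tag{12}$$

The *core* of such a path is its portion between the first and last visits to $\Gamma_\nu$. For an edge $e$, let $F_\nu(e)\le F(e)$ be the weight of the paths whose core uses $e$. Let $\Delta(e)>0$ be the increment of $\psi$ along $e$, and put $\gamma(e)=F(e)/\Delta(e)$.

Since $\psi$ increases along cores, $\sum_eF_\nu(e)\Delta(e)\le CRX^2$. By the Cauchy–Schwarz inequality, every $\rho\ge0$ satisfies
$$\sum_e\rho(e)F_\nu(e)\le CX\Big(R\sum_e\gamma(e)\rho(e)^2\Big)^{1/2}.\tag{13}$$

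*Step 3. Peak $j$ conducts mainly in direction $j$.*

Split $\gamma=\gamma_0+\gamma_1+\dots+\gamma_m$ according to the terms $\eta,f_1,\dots,f_m$ of the density. Call an edge *coarse* if both ends lie in the cluster of $\nu$, but not in the cluster of the same child.

By Lemma 3.4 there are two possibilities. A coarse edge may join two atoms of one plain group, and then $\gamma=\gamma_0$. Otherwise it joins groups $i,i'$ with $|i-i'|_\infty=1$, which are not both junctions. In that case, if $i_l\ne i_l'$ and $j\ge1$,
$$\sum_{e\text{ between }i,\,i'}\gamma_j(e)\le C\prod_{l'\ne l}d_{i_{l'}}\times\begin{cases}1,&l=j,\\1/L,&l\ne j.\end{cases}\tag{14}$$

Indeed, by Lemma 3.4(b), the slab (11) meets each line of direction $z_l$ in length at most $2\Delta(e)$. So $\gamma_j(e)$ is at most twice the $f_j$-weighted area of the projection of $C_g\cap C'_{g'}$ along $z_l$.

If neither group is a site, just one pair of atoms contributes. The projection is contained in that of the enlarged box $B_i$, and $w_j\le2/L$ on peak $j$. This gives (14).

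If $i$ is a site, only those groups of the child whose $l$th index is at the end facing $i'$ can contribute. They are not sites, so each has one atom in peak $j$. Summing the projected areas of their enlarged boxes again gives (14).

The same summation shows that, for a site $i$ and $i'=i\pm e_j$, the edges other than the contact have total $\gamma_j$ at most
$$C\big(1-d_0^{m-1}\big)h^{m-1}\le C\kappa h^{m-1}.\tag{15}$$

Finally, the number of coarse edges is bounded independently of $n$. Each has $\gamma_0\le C\eta/b$, by the slab argument, using lines of direction $t_1$ within a plain group. We fix $\eta$ so small that
$$\sum_{e\text{ coarse}}\gamma_0(e)\le\frac1{KL}=\frac{h^{m-1}}{C_0N}.\tag{16}$$

*Step 4. Most children are entered and left through their gates.*

Call a path meeting $\Gamma_\nu$ *stray* at a site $i$ if its core begins or ends in that child's cluster, or enters or leaves the cluster by an edge other than a gate. Let $Y_i$ be the weight of these paths. We claim that
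$$\sum_iY_i\le C\sqrt\kappa\,NX.\tag{17}$$

Of the $2m$ half-wires starting at $i$, two carry the gates. By Lemma 3.3(b), the others contain no further junction. On each of those, let $u_1,\dots,u_{H+1}$ be the first atoms of the form $(i',j)$, where $j$ is the direction of the wire. None of these atoms belongs to $\Gamma_\nu$. By Lemma 3.4, all edges at these atoms are coarse, as are all edges entering or leaving the child.

Define $\rho_i=1/H$ on the edges between consecutive $u_r$. Put $\rho_i=1$ on every other coarse edge that is not a contact of the child and has an end either in the child or at some $u_r$ with $r\le H$. Put $\rho_i=0$ elsewhere.

A core entering or leaving the child by an edge other than a gate has $\rho_i$-length at least $1$. This is immediate unless that edge is a contact with some $u_1$. In that case follow the core away from the child. It is simple and has both ends in $\Gamma_\nu$, so it either runs through $u_1,\dots,u_{H+1}$ or uses an edge with $\rho_i=1$.

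By (14)–(16), for large $K$,
$$\sum_e\gamma(e)\rho_i(e)^2\le Ch^{m-1}\Big(\frac1H+\kappa+\frac HL+\frac1N\Big)\le C\kappa h^{m-1}.$$
A wire contains at most one site, so on each edge at most two of the $\rho_i$ are positive. Apply (13) to $\rho=\sum_i\rho_i$, and add $2X$ for the ends of the cores. This proves (17) for large $K$.

*Step 5. Many children receive a fixed fraction of the flow.*

A path *crosses* a node if it enters the cluster by one gate and stays there until it leaves by the other. By convention all paths cross the root. Call $\nu$ *good* if $X>0$ and the crossing paths have weight at least $(1-\frac1{10m})X$. This definition also applies to leaves, and the root is good.

Let $X_i\le X$ be the weight, in the units of $\nu$, of the paths meeting the backbone of child $i$. We show that a good $\nu$ has at least $N/64$ good children with $X_i\ge X/32$.

Extend $\chi$ to the cluster of $\nu$. Give a plain atom $(i,j)$ the label of the wire of direction $j$ through $i$. Give every atom in the group of a junction $i^s$ the value $\chi(i^s)$. The core of a crossing path contains a portion inside the cluster that joins the values $0$ and $1$ of $\chi$. Only coarse edges change $\chi$, and we divide them into two classes.

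The first class consists of the edges between a child $i$ and the two atoms $(i\pm e_1,1)$. Each changes $\chi$ by $1/N$. A simple path uses at most four of them for each $i$. If its core uses one, it either meets the child's backbone or is stray at $i$.

On the remaining coarse edges let $\rho$ be the absolute increment of $\chi$. An edge of this class with $\gamma_j>0$ has $\rho=0$ if its groups differ only in coordinate $j$, and $\rho\le C/K$ otherwise. Since $\sum_i\prod_{l'\ne l}d_{i_{l'}}=K+2$, inequalities (14) and (16) give $\sum_e\gamma\rho^2\le C/(KL)$.

Combining the two classes, and using (13) and $KL=C_0R$, we get
$$\frac X2\le\frac4N\sum_i(X_i+Y_i)+\frac{CX}{\sqrt{C_0}}.$$
The constant $C$ here does not depend on $C_0$. Choose $C_0$ large and then $\kappa$ small. By (17), $\sum_iX_i\ge NX/16$. Thus at least $N/32$ sites have $X_i\ge X/32$.

For small $\kappa$, (17) also shows that at most $N/64$ sites have $Y_i>X/(320m)$. A path that meets a child's backbone and is not stray there crosses that child. The remaining children with $X_i\ge X/32$ are therefore good, as claimed.

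*Step 6. The leaves.*

Iterating Step 5 gives at least $(N/64)^n$ good leaves $g$. In the original units, each has inflow and outflow equal to some $X_g\ge32^{-n}\varepsilon_n$.

For such a leaf, the weight $X$ of its parent is at most $32X_g$. Step 2 and (16) bound the background part of the flow through either gate by $CX/N$. For large $K$ this is at most $X_g/(10m)$.

Flow through a gate has only one direction. So, apart from mass $X_g/(5m)$ on each side, the inflow is located in peak $1$ and the outflow in peak $m$, or conversely. Hence
$$|J_g|\ge\Big(1-\frac1{5m}\Big)\Big(m-\frac54\Big)X_g-\frac{m-1}{5m}X_g\ge\frac{X_g}4.$$
Summing over these leaves proves the proposition. □

### 3.4. The plane

For $k=2$, so that $m=1$, a simpler construction gives the same conclusion. Take $T=[1,2]$, $w_1=1$ and $\Omega=T\times[0,1]$. Use two peaks $f_1,f_2$, supported in $|t-j|\le1/8$. Put $h=1/K$, $b=c_0h$ and $N=1$, and define
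$$\mathcal G_n=\{b\omega_1,b\omega_2\}\cup\Big\{z-1+h+b\,g\Big(t,\frac{z-1+h}h\Big):g\in\mathcal G_{n-1}\Big\}.$$
There is one plain box, $\{z\le1-h\}$, and one site. Let $g_{\rm in}=b\omega_1$ and $g_{\rm out}=b\omega_2$.

Now (9) holds with $C$ in place of $CK$, so the proof of Lemma 3.4 applies with $\delta=1/4$. The two gates of a child link the parent's atom $b\omega_j$ to the corresponding atom of the child, or to the leaf, for $j=1,2$. They have strength at least $c$. Take the backbone to be the whole cluster. Steps 1 and 2 then give admissibility, and (12) with $R=1$.

Every coarse edge other than a gate has $\gamma=\gamma_0$, and the sum of $\gamma_0$ over coarse edges is at most $C\eta/b$. For small $\eta$, (12) therefore bounds the total background flow on coarse edges by $X/100$.

Consider paths whose only coarse edges are the child's gates. If such a path crosses $\nu$, it meets the child. If it meets the child, it crosses it. With the threshold $19/20$ in the definition of goodness, the child of a good node is thus good and carries at least $X/2$. The last calculation of Step 6, with $2$ in place of $m$, proves Proposition 3.5 for $m=1$.

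From now on, when $m=1$, we read $2$ for $m$ wherever it counts the peaks.

### 3.5. Moving the atoms

Let $s_g$ be the sign of $J_g$ for a leaf, and $s_g=0$ otherwise. For $0\le\tau\le b^n/(16m)$, put $g^\tau=g+\tau s_gt_1$. Each $g^\tau$ still strictly exceeds all the others somewhere, so the gradients $\nabla g^\tau$ are distinct.

For $e$ near $0$, let $\mu_g(e)$ be the masses $\mu(C_g)$ after transferring $e$ from $g_{\rm in}$ to $g_{\rm out}$. Let $\psi(e,\tau)$ be the weights, unique up to a constant, for which the cells of
$$\varphi_{e,\tau}=\max_g\big(g^\tau+\psi_g(e,\tau)\big)$$
have these masses. Set $D(e,\tau)=\psi_{g_{\rm out}}(e,\tau)-\psi_{g_{\rm in}}(e,\tau)$.

**Lemma 3.6.** *For $\tau_n=c_*(\vartheta b)^n$, with $c_*$ small, there is $e_n\in[0,\varepsilon_n]$ such that*
$$|D(e_n,\tau_n)-D(e_n,0)|\ge c_*\Delta_n,\qquad\text{where }\Delta_n=(\vartheta^2Nb)^n.$$

**Proof.** Consider
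$$\Phi(e,\tau)=\min_\psi\Big\{\int\max_g(g^\tau+\psi_g)\,d\mu-\sum_g\psi_g\mu_g(e)\Big\}.$$
It is concave in $e$, with supergradient $-D(e,\tau)$. By duality it is also the largest value of $\sum_g\int_{A_g}g^\tau d\mu$ over partitions $(A_g)$ with masses $\mu_g(e)$. Using the partition $(C_g')$, we find
$$\Phi(\varepsilon_n,\tau)-\Phi(\varepsilon_n,0)\ge\tau\sum_gs_g\int_{C_g'}t_1\,d\mu.\tag{18}$$

For an upper bound at $e=0$, use $\psi=0$. Put $G_g=g-\max_{g'\ne g}g'$. The maximal atom can change with $\tau$ only where $|G_g|\le2m\tau$ for some leaf $g$, and the resulting gain is at most $2m\tau$.

The function $G_g$ is concave on $\Omega$, with maximum at least $b^n/4$. A homothety centered at a maximum point, with ratio at least $\max(1/3,1-C\tau b^{-n})$, sends $\{G_g\ge-2m\tau\}$ into $\{G_g\ge2m\tau\}$. The latter set has volume at most $Ch^{mn}$, by Lemma 3.4. Hence $\mu(|G_g|\le2m\tau)\le C_*\tau b^{-n}h^{mn}$, and
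$$\Phi(0,\tau)-\Phi(0,0)\le\tau\sum_gs_g\int_{C_g}t_1\,d\mu+C_*\tau^2b^{-n}(Nh^m)^n.\tag{19}$$

Subtract (19) from (18) and use Proposition 3.5:
$$\int_0^{\varepsilon_n}\big(D(e,0)-D(e,\tau)\big)\,de\ge\tau\varepsilon_nN^n\Big(\frac{\vartheta^n}4-C_*\tau b^{-n}\Big).$$
The stated choice of $\tau_n$ finishes the proof. □

The leaves have total mass at most $C_*(Nh^m)^n$. Replacing each $\nabla g$ by $\nabla g^{\tau_n}$, with unchanged masses, therefore moves a target by at most $C_*\Delta_{n,p}$ in $\mathcal W_p$, where
$$\Delta_{n,p}=\big(b(Nh^m)^{1/p}\big)^n.$$
As $K\to\infty$ we have $h=K^{-1+o(1)}$, $N=K^{m-1+o(1)}$ and $b=K^{1-2m+o(1)}$. Thus, uniformly in $p\in[1,\infty]$,
$$\frac{\log(\vartheta^2Nb)}{\log\big(b(Nh^m)^{1/p}\big)}\longrightarrow\frac m{2m-1+1/p}.$$
Given $\beta$, we now fix $K$ so large that
$$\Delta_n/\Delta_{n,p}^{\theta_k(p)+\beta}\to\infty\qquad\text{for every }p\in[1,\infty].\tag{20}$$

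We also need to know that the largest cells remain in place. On the set of probabilities on a fixed ball, the Brenier potential for $\mu/\mu(\Omega)$ is a uniformly continuous function of the target, in the supremum norm modulo constants. This follows from uniqueness, the Arzelà–Ascoli theorem and compactness.

Every atom is maximal somewhere in both $\varphi_{0,0}$ and $\varphi_{e,\tau}$, so $|\psi_g(e,\tau)|\le\|\varphi_{e,\tau}-\varphi_{0,0}\|_\infty+m\tau$. Therefore $\operatorname{osc}\psi(e,\tau)$ is as small as we wish for $|e|\le e_*$, $\tau\in\{0,\tau_n\}$ and large $n$, if $e_*>0$ is small. We stay in this range.

By (10), only the atoms $b\omega_j$ of the root's group $0$ are then maximal in
$$U=\{(t,z)\in\Omega:\ z_j\le w_j(t)/2\text{ for all }j\}.$$
In $U$ their cells are separated by the hyperplanes
$$t_1=j+\tfrac12+(\psi_{b\omega_j}-\psi_{b\omega_{j+1}})/b,$$
which stay within $1/4$ of $t_1=j+\frac12$. We record three consequences.

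(i) The atom $g_{\rm in}$ is maximal on $U_{\rm in}=U\cap\{t_1<5/4\}$, and $g_{\rm out}$ is maximal on $U_{\rm out}=U\cap\{t_1>m-1/4\}$.

(ii) Two systems of cells with gaps $D,D'$ differ on a subset of $U$ of measure at least $c_*|D-D'|$.

(iii) The function $D(\cdot,0)$ is nondecreasing and $C_*$-Lipschitz.

Monotonicity in (iii) follows from the concavity of $\Phi$. For the Lipschitz bound, the flow between the systems for $e$ and $e'$ is acyclic and has value $|e-e'|$, as in Step 1. Each atom loses at most that amount, and (ii) applies.

**Proof of Theorem 3.2.** Take $P=\mu/\mu(\Omega)$. Let $Q_n,Q_n'$ be its images under $\nabla\varphi_{e_n,0}$ and $\nabla\varphi_{e_n,\tau_n}$. Then $\mathcal W_p(Q_n,Q_n')\le C_*\Delta_{n,p}$.

By (i) and Lemma 3.6, the difference of the potentials is constant on each of $U_{\rm in}$ and $U_{\rm out}$, and the two constants differ by at least $c_*\Delta_n$. By (ii), the maps differ by at least $b$ on a set of probability at least $c_*\Delta_n$. Both assertions follow from (20). □

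**Proof of Theorem 3.1.** *Step 1. The trimmed region.* Let $x_0=((t^1+t^m)/2,3,\dots,3)$ and $r(x)=\frac12|x-x_0|^2$. The point $x_0$ is at distance at least $1$ from $\Omega$. By the choice of $T$, the maximum of $r$ on $\Omega$ is attained only at $(t^1,0)$ and $(t^m,0)$.

Choose $r_0$ and $\delta_0>0$ with $\max_\Omega r=r_0+2\delta_0$, and with $r\le r_0-2\delta_0$ on $\Omega\setminus(U_{\rm in}\cup U_{\rm out})$. Fix $\lambda>0$ so small that $\lambda|\varphi_{0,0}|\le\delta_0$ on $\Omega$ and $\lambda|\nabla g^\tau|\le1/2$, for all $n$ and all atoms. Define
$$E_{\rm in}(s)=\{x\in U_{\rm in}:\ r-\lambda(g_{\rm in}+s)>r_0\},$$
and define $E_{\rm out}(s)$ in the same way.

These sets do not depend on $n$. For $s$ near $0$ they are cut off by spheres that meet the interiors of the convex sets $U_{\rm in}$ and $U_{\rm out}$. Their masses are therefore decreasing bi-Lipschitz functions of $s$ near $0$.

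Add to $\mu$ a smooth nonnegative bump in the interior of $U_{\rm in}$, away from the sphere, and normalize to get a regular probability $P$. By placing the bump on the appropriate side of the sphere and adjusting its mass, we arrange that
$$P\big(E_{\rm in}(0)\cup E_{\rm out}(0)\big)=\alpha.$$

For each $(e,\tau)$, choose the free constant in $\psi(e,\tau)$ so that
$$E_{e,\tau}=E_{\rm in}(\psi_{g_{\rm in}})\cup E_{\rm out}(\psi_{g_{\rm out}})$$
also has probability $\alpha$. After reducing $e_*$, all the weights are small for large $n$. Then $E_{e,\tau}=\{r-\lambda\varphi_{e,\tau}>r_0\}$. Moreover,
$$\mu(E_{e,\tau}\cap U_{\rm out})=V(D(e,\tau))$$
for a decreasing bi-Lipschitz function $V$ that does not depend on $n$.

*Step 2. Optimality.* Let $P_{e,\tau}=P(\,\cdot\mid\Omega\setminus E_{e,\tau})$. Let $Q_{e,\tau}$ be its image under the gradient of the convex function $u(x)=x_0\cdot x+\lambda\varphi_{e,\tau}(x)$. With $u^*$ the convex conjugate,
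$$\tfrac12|x-y|^2\ge\big(\tfrac12|x|^2-u(x)\big)+\big(\tfrac12|y|^2-u^*(y)\big),$$
and equality holds for $y=\nabla u(x)$.

The first term on the right is $r-\lambda\varphi_{e,\tau}$, up to a constant. Its integral is minimized over $\mathcal R_\alpha(P)$ by conditioning on its sublevel set of probability $1-\alpha$. Hence $P_\alpha[Q_{e,\tau}]=P_{e,\tau}$.

*Step 3. Matching the masses.* Only the masses that $Q_{e,\tau}$ assigns to $g_{\rm in}$ and $g_{\rm out}$ depend on $(e,\tau)$. They are determined by $e-V(D(e,\tau))$.

By (iii), the function $\Lambda(e)=e-V(D(e,0))$ is increasing, with difference quotients in $[1,C_*]$. The number $e_n-V(D(e_n,\tau_n))$ differs from $\Lambda(e_n)$ by an amount that tends to zero, but is at least $c_*\Delta_n$ by Lemma 3.6. For large $n$ it therefore equals $\Lambda(e_n')$ for some $e'_n$ with $|e_n'|\le e_*$ and $|e_n'-e_n|\ge c_*\Delta_n$.

Take $Q_n=Q_{e_n',0}$ and $Q_n'=Q_{e_n,\tau_n}$. Corresponding atoms have equal masses, so $\mathcal W_p(Q_n,Q_n')\le C_*\Delta_{n,p}$.

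The best trimmings agree outside $U_{\rm in}\cup U_{\rm out}$. Their masses in $U_{\rm out}$ differ by a fixed positive multiple of $|e_n'-e_n|$. Since $U_{\rm in}$ and $U_{\rm out}$ are at distance at least $1/2$,
$$\mathcal W_1\big(P_\alpha[Q_n],P_\alpha[Q_n']\big)\ge c_*\Delta_n.$$
Now (20) proves the one-sided assertion.

*Step 4. Two-sided trimming.* Choose a point $y_0$ whose distance from $\Omega$ exceeds every distance between a point of $\Omega$ and an atom of any $Q_n$ or $Q'_n$. Replace the targets by $(1-\alpha)Q_n+\alpha\delta_{y_0}$ and $(1-\alpha)Q_n'+\alpha\delta_{y_0}$. This does not increase their $\mathcal W_p$ distance.

An optimal plan sends no mass to $y_0$, since that mass could go more cheaply to an unsaturated atom. The trimmed targets are therefore $Q_n$ and $Q_n'$, and the best trimmings of $P$ are unchanged. All atoms are at distance at least $1/2$ from $\Omega$, so the optimal costs are at least $1/8$. □
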